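\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\area}{area}

\title{Deep Neural Collapse Is Provably Optimal\\ for End-to-End ReLU Networks on Two-Class Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In deep neural collapse (DNC), the last several layers of a trained classifier represent the classes by orthogonal vectors, and the weights align with these vectors. For two classes, DNC is known to be optimal in the deep unconstrained features model, where the data are replaced by free variables. Existing end-to-end guarantees need a linear head, residual connections with normalization, or special data. We remove the unconstrained features for plain bias-free ReLU networks trained with cross-entropy and weight decay. On \emph{every} two-class dataset that the architecture can separate, the last $k$ layers of \emph{every} global minimizer approach the DNC configuration as the depth $L$ grows. For all but a vanishing fraction of depths, $k$ can be a power of $L$. The weights converge to the DNC weights, the features of all inputs converge to the cone spanned by the two class directions, and the within-class variability vanishes when samples are weighted by their residuals. We also show that \emph{(i)} this weighting is necessary in general, though not for nearly orthogonal inputs, and \emph{(ii)} in general no fixed fraction of the layers collapses.
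\end{abstract}

\section{Introduction}

Papyan, Han and Donoho \cite{PHD} observed that well-trained classifiers end in a simple geometry, which they called neural collapse (NC). The last-layer features of a class concentrate at one point (NC1), these points are maximally spread (NC2), and the classifier aligns with them (NC3). Later measurements found the same pattern in several layers before the last \cite{HS,RLGP}. This is known as deep neural collapse (DNC).

The usual explanation treats the input of the final layers as a free variable with a quadratic penalty \cite{MPP}. Súkeník, Mondelli and Lampert \cite{SML} placed arbitrarily many bias-free ReLU layers on top of such a variable, obtaining the deep unconstrained features model (DUFM). They proved that its global optima exhibit DNC when there are two classes and the loss is quadratic. The restriction on the classes is essential: with many classes, solutions of lower rank do better \cite{SLM24}.

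This leaves open whether the two-class theorem describes the network that the DUFM is meant to model. A real backbone does not supply features at a quadratic price. It has to untangle the data, and it may be cheapest to leave part of this work to the last layers. Large depth does not obviously help. It forces \emph{most} layers to be simple, but the known bottleneck results allow complicated layers next to the output \cite{J23a,J23b}, which is exactly where DNC is measured.

We answer the question for the cross-entropy loss. Our main result (Theorem~\ref{thm:main}) concerns a fully-connected bias-free ReLU network with weight decay on all layers. It assumes only that the two classes can be separated at the given width. As the depth grows, the last layers of every global minimizer approach two orthogonal, non-negative channels, one per class, which is the configuration found in \cite{SML}. The training samples that carry the loss collapse to one point per channel. For a given number of layers and a given accuracy, the conclusion can fail only at polynomially many depths.

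The proof follows the area spanned by the features of two oppositely labelled samples. A normalized ReLU layer cannot increase this area. Conversely, once the data lie in a planar quadrant with the classes on opposite sides, sufficiently many further layers turn the smallest area into margin for all samples at once. A network that cannot profit from further layers therefore loses almost no area near its output, and this forces the collapse.

\section{Related work}

Optimality of NC under unconstrained features has been shown for deep linear heads \cite{Dang}, for two non-linear layers under a condition on the optimum \cite{TB}, and for any number of ReLU layers with two classes \cite{SML}. For more classes, the competition with low-rank solutions is studied in \cite{SLM24,GK,GKT}. The input data play no role in these results.

Among results that account for the data, \cite{HL,MZV} treat shallow networks, the latter on orthogonally separable inputs. Optimal deep networks are described in \cite{EP} for whitened or rank-one data, or with batch normalization, and \cite{Zan} proves optimality of within-class collapse under additional constraints on the representations. Two works are closest to ours. Jacot, Súkeník, Wang and Mondelli \cite{JSWM} prove NC for networks ending in \emph{linear} layers, with NC2 and NC3 emerging as the linear head gets deeper. Súkeník, Lampert and Mondelli \cite{SLM25} prove last-layer NC at the global optima of deep \emph{ResNets and transformers with LayerNorm}. Both allow many classes. The first relies on the balancedness of linear layers, and the second on the cost of the backbone tending to zero with depth. Neither property holds for plain ReLU networks. From both we borrow the idea that a map becomes cheap when it is spread over many near-identity layers.

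The low-rank bias of deep ReLU networks is established on average over the layers in \cite{TVS}, and for most layers in \cite{J23a,J23b}. Bantzis, Simon and Jacot \cite{BSJ} show that maximizers of a \emph{linear} objective, which governs the first escape from the origin, are nearly rank one in their deep layers. As they do, we use that the optimal value is monotone in the depth. To our knowledge, ours is the first proof of collapse across several non-linear layers of a plain network without a structural assumption on the data.

\section{Preliminaries}

\paragraph{Notation.} The data are $(x_i,y_i)\in\R^{d_0}\times\{\pm1\}$ for $i\le N$, scaled so that $\norm{x_i}\le1$. The smaller class has $n\ge1$ samples. An \emph{opposite pair} is a pair $(i,j)$ with $y_i=1$ and $y_j=-1$. Fix a width $d\ge2$ and let $\sigma$ be the ReLU. A network of depth $L\ge2$ is a tuple $\theta=(W_1,\dots,W_{L-1},w)$ computing
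\[
z_1(x)=x,\qquad z_{l+1}(x)=\sigma(W_lz_l(x))\in\R^d\quad(l<L),\qquad f(x)=\ip{w}{z_L(x)}.
\]
Narrower layers are filled with zeros. The \emph{margins} are $m_i=y_if(x_i)$. Let $W_L\in\R^{2\times d}$ have rows $\sigma(w)^T$ and $\sigma(-w)^T$, and put
\[
g(x)=z_{L+1}(x)=W_Lz_L(x)=(p(x),q(x))^T.
\]
Then $p,q\ge0$, $f=p-q$ and $\norm{W_L}_F=\norm w$. The \emph{size} of the network is
\[
\rho(\theta)=\prod_{l=1}^L\frac{\norm{W_l}_F}{\sqrt2},
\]
and $\theta$ is \emph{normalized} if $\norm{W_l}_F^2=2$ for all $l$. Replacing $w$ by the layer $W_L$ followed by the readout $(1,-1)$ adds one to the depth and changes neither $f$ nor the size. We call this \emph{padding}.

\paragraph{End-to-end training.} We study the global minimizers of
\begin{equation}\label{eq:obj}
\frac1N\sum_{i=1}^N\ell(y_if(x_i))+\frac\lambda2\sum_{l=1}^L\norm{W_l}_F^2,\qquad \ell(s)=\log(1+e^{-s}).
\end{equation}
Layer-dependent weight decay and the two-logit softmax loss reduce to \eqref{eq:obj} by rescaling the layers. By homogeneity and the AM--GM inequality, all layers of a minimizer have the same norm. A non-zero minimizer of size $\rho$ is thus $\rho^{1/L}\theta$ with $\theta$ normalized. \emph{The symbols $W_l,z_l,g,m_i$ then refer to $\theta$.} The \emph{residual weights} are
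\[
\alpha_i\propto-\ell'(\rho m_i),\qquad \sum_i\alpha_i=1.
\]
They are proportional to the probabilities that the minimizer assigns to the wrong labels.

Our only assumption is separability: \emph{some normalized network of width $d$ and depth $L_0$ has all margins at least $\gamma\in(0,1]$.} For $d\ge2d_0N$, this holds unless an input is zero or two oppositely labelled inputs lie on one ray, in which case no bias-free network separates the data. Indeed, let $(v_t)$ be a basis of $x_i^\perp$. For large $M$, the function $\sigma\big(\sigma(\ip{x_i}{x})-M\sum_t|\ip{v_t}{x}|\big)$ is positive on the ray of $x_i$ and vanishes at all inputs off that ray, so one can take $L_0=3$.

\paragraph{Deep neural collapse.} We use a quantitative version of the bias-free definition in \cite{SML}.

\begin{definition}\label{def:head}
A normalized network has an \emph{$\eta$-collapsed head of depth $k$} if there are entry-wise non-negative matrices $U_l=[u_l^+,u_l^-]\in\R^{d\times2}$ with orthonormal columns, for $L-k\le l\le L$, such that
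\[
\sup_{\norm x\le1}\norm{z_l(x)-U_lg(x)}\le\eta,\qquad
\norm{W_l-U_{l+1}U_l^T}_F\le\eta\ \ (l<L),\qquad
\norm{w-(u_L^+-u_L^-)}\le\eta.
\]
If $m=\min_im_i>0$, the \emph{variability} at layer $l$ is
\[
E_l=\sum_i\alpha_i\,\norm{z_l(x_i)/m-u_l^{y_i}}.
\]
\end{definition}

Suppose that $\eta=E_l=0$ and that both classes have positive weight. The samples of positive weight then satisfy the three usual properties.
\begin{itemize}
\item[DNC1:] All features of the class $\pm$ equal $mu_l^\pm$.
\item[DNC2:] The two class-means are orthogonal and have equal norm.
\item[DNC3:] Each row of $W_l$ is a multiple of a class-mean. This is because orthogonal non-negative vectors have disjoint supports.
\end{itemize}

\section{Optimality of deep neural collapse}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $k\ge1$ and $\eta\in(0,1]$, the following holds for all but at most
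\[
L_0+\Big(\frac{kN}{\gamma\eta}\Big)^{C}
\]
depths $L$. For every $0<\lambda\le\frac{n}{4NL}$, every global minimizer of \eqref{eq:obj} classifies the data correctly, and its normalization has an $\eta$-collapsed head of depth $k$. Moreover, for $L-k\le l\le L$,
\begin{equation}\label{eq:dnc1}
\max\Big\{E_l,\ \Big|\sum_{i:\,y_i=1}\alpha_i-\frac12\Big|\Big\}\le\eta+\frac{3\log(2N)}{\log(1/\lambda)}.
\end{equation}
\end{theorem}

Since the exceptional set is finite and $\lambda\le1/L$, all errors in the last $k$ layers tend to zero as $L\to\infty$, uniformly over the minimizers and over $\lambda$. The polynomial count gives more. Take $c=1/(4C)$, $k=\lfloor\Lambda^c\rfloor$ and $\eta=\Lambda^{-c}$. Then, apart from a number of order $\sqrt\Lambda$, all depths $L\le\Lambda$ yield an $L^{-c}$-collapsed head of depth $\lfloor L^c\rfloor$.

The bounds depend on the width and the input dimension only through $\gamma$ and $L_0$, and the classes may be imbalanced. For balanced classes, the condition on the weight decay reads $\lambda\le1/(8L)$, which has the same order as the threshold in \cite{SML}. Definition~\ref{def:head} also constrains the features of test inputs: they lie near the cone spanned by $u_l^\pm$, with the same coordinates in every layer of the head.

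\subsection{Proof sketch for Theorem~\ref{thm:main}}

The argument has three steps. We state the lemmas here and prove them in Appendix~\ref{app:proofs}. From now on, $O(t)$ denotes a scalar, vector or matrix of Euclidean (Frobenius) norm at most $(2k/\gamma)^Ct$, for some absolute constant $C$. A number is \emph{small} if it is at most $(\gamma/2k)^C$ for a sufficiently large absolute constant $C$.

\paragraph{Step 1: Area and margin.} Write $\area(x,x')$ for the area of the parallelogram spanned by $x$ and $x'$. The first lemma is a stable form of the two-column bound in \cite[Lemma 5]{SML}.

\begin{lemma}\label{lem:two}
Let $x,x'$ be linearly independent with $\ip x{x'}\ge0$, and let $W$ be any matrix. There is a matrix $\widetilde W$, vanishing on $\{x,x'\}^\perp$, such that $\widetilde Wx=\sigma(Wx)$, $\widetilde Wx'=\sigma(Wx')$ and
\[
\norm{\widetilde W}_F^2+\norm{W-\widetilde W}_F^2\le\norm W_F^2.
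\]
\end{lemma}

Let $s_1,s_2$ be the two largest singular values of $\widetilde W$. The layer multiplies the area by $s_1s_2$, and for $\norm W_F^2=2$ the lemma says that
\begin{equation}\label{eq:stable}
(s_1-s_2)^2+\norm{W-\widetilde W}_F^2\le2(1-s_1s_2).
\end{equation}
Dependent non-negative vectors stay dependent under a layer. Hence, in a normalized network, $\area(z_l(x),z_l(x'))$ is non-increasing for $2\le l\le L+1$. For an opposite pair with positive margins, we obtain
\begin{align}
m_im_j&\le m_im_j+m_ip(x_j)+m_jq(x_i)=\det(g(x_i),g(x_j))\notag\\
&\le\area(z_l(x_i),z_l(x_j))\le\norm{W_1x_i}\norm{W_1x_j}\le2.\label{eq:chain}
\end{align}
The next lemma is a converse. In the plane, this two-sample bound is the only obstruction to large margins.

\begin{lemma}\label{lem:planar}
Let $M\ge1$ and $\eps\in(0,1]$. Suppose that $v_1,\dots,v_N\in[0,M]^2$ satisfy $\det(v_i,v_j)\ge1$ for all opposite pairs. Then some network $F$ of width $2$, depth at most $200M^4/\eps$ and size at most $e^\eps$ satisfies $y_iF(v_i)\ge1$ for all $i$.
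\end{lemma}

The network is built greedily from small shears, which push each class onto a coordinate axis. The determinant condition guarantees that one of the two shears can always be applied.

\paragraph{Step 2: A network that cannot use more depth is collapsed.}

\begin{definition}
Let $J=\lceil200\eps^{-5}\rceil$. A normalized network of depth $L$ with margins $m_i$ is \emph{$\eps$-saturated} if every network of depth at most $L+J$ whose margins are at least $m_i$, for all $i$, has size at least $e^{-\eps}$.
\end{definition}

\begin{theorem}\label{thm:rigid}
Let $L\ge k+12$ and let $\eps$ be small. Every $\eps$-saturated network with all margins at least $\gamma$ has an $\eps^{1/8}$-collapsed head of depth $k$.
\end{theorem}

This statement does not involve a loss function. To prove it, fix such a network and define the \emph{excess area}
\[
a_l=\min_{(i,j)\text{ opposite}}\frac{\area(z_l(x_i),z_l(x_j))}{m_im_j}-1\ \ge0\qquad(l\ge2).
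\]
We say that layer $l$ has a \emph{$\delta$-readout} if some $v$ with $\norm v^2=2$ satisfies $y_i\ip v{z_l(x_i)}\ge(1-\delta)m_i$ for all $i$. First, a small excess area determines all later layers.

\begin{lemma}\label{lem:forward}
Let $L-k-10\le l\le L$, let $a_l$ be small, and put $\xi=\sqrt{a_l}$. There are non-negative two-column matrices $Z_l,\dots,Z_{L+1}$ with $Z_{L+1}=I_2+O(\xi)$ such that, for $l\le r\le L$ and $\norm x\le1$,
\begin{gather*}
Z_r^TZ_r=I_2+O(\xi),\qquad W_r=Z_{r+1}Z_r^T+O(\xi),\qquad z_r(x)=O(1),\\
Z_r^Tz_r(x)=g(x)+O(\xi),\qquad z_{r+1}(x)=Z_{r+1}g(x)+O(\xi).
\end{gather*}
In particular, each of these layers has an $O(\xi)$-readout.
\end{lemma}

Second, the layers just before a good readout lose little area. The reason is that shrinking the negative weights of such a layer reduces its norm to first order, while it reduces the relevant determinants only to second order.

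\begin{lemma}\label{lem:backward}
Let $L-k\le l\le L$ and let $\delta\ge\eps$ be small. If layer $l$ has a $\delta$-readout, then $a_{l-9}=O(\sqrt\delta)$.
\end{lemma}

Alternating these two lemmas would lose a power of the error in each round. The third lemma recovers the loss.

\begin{lemma}\label{lem:contract}
If $L-k-10\le l\le L-2$ and $a_l$ is small, then $a_{l+2}=O(\eps+a_l^{3/2})$.
\end{lemma}

We go nine layers back by Lemma~\ref{lem:backward}, and then eight layers forward by Lemma~\ref{lem:contract}. This moves the readout one layer towards the input with no loss of accuracy, and Theorem~\ref{thm:rigid} follows by induction.

\paragraph{Step 3: Global minimizers are saturated.}

\begin{lemma}\label{lem:fit}
Let $L\ge\max\{L_0,(N/\gamma)^C\}$ for a large absolute constant $C$, and let $0<\lambda\le n/(4NL)$. Every global minimizer of \eqref{eq:obj} is non-zero and satisfies, for all $i$,
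\[
m_i\ge\gamma/2,\qquad \rho m_i\ge\tfrac13\log(1/\lambda)\ge2.
\]
\end{lemma}

\begin{lemma}\label{lem:saturated}
Let $\eps\in(0,1]$ and $b=1+\log N$. Among the depths in Lemma~\ref{lem:fit}, at most $\lceil4b/\eps\rceil\,(2J/\eps)\log(3b/\gamma)$ admit some $\lambda\le n/(4NL)$ and a global minimizer whose normalization is not $\eps$-saturated.
\end{lemma}

Padding makes the size needed to reach a given loss non-increasing in the depth, and \eqref{eq:chain} bounds it from below. It can therefore drop noticeably only a limited number of times. Theorem~\ref{thm:rigid} now gives the collapsed head, and first-order optimality in the last two layers gives \eqref{eq:dnc1}.

\subsection{Sharpness of the result}

Unlike the theorem of \cite{SML}, Theorem~\ref{thm:main} is approximate, covers only the last layers, and weights the samples. Each of these differences is necessary. The proofs for this subsection are in Appendix~\ref{app:sharp}.

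\begin{proposition}\label{prop:sharp}
Let $L$ and $\lambda$ be as in Lemma~\ref{lem:fit}.
\begin{enumerate}
\item[(i)] Let the data be two oppositely labelled unit vectors at an angle $\varphi\in(0,\pi/2)$. At every global minimizer, the angle $\varphi_l$ between their features satisfies
\[
\tan(\varphi_l/2)=\tan(\varphi/2)^{\frac{L-l}{L-1}},\qquad1\le l\le L.
\]
\item[(ii)] Let $x_1=(1,0)/4$, $x_2=(0,1)/4$ and $x_3=(3,1)/4$ have labels $1,-1,1$. As $\lambda\to0$ with $L$ fixed, the angle between $z_l(x_1)$ and $z_l(x_3)$ at global minimizers tends to $\arctan(1/3)$ in every layer.
\end{enumerate}
\end{proposition}

In (i), the DNC2 error at distance $k$ from the output has order $k/L$, so only $o(L)$ layers collapse. The classes separate geometrically across the layers, which resembles the empirical law of \cite{HS}. In (ii), a sample far from the decision boundary does not collapse, even in direction.

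When the inputs are orthonormal, the vectors $W_1x_i$ are unconstrained features with a quadratic penalty. Near this case, the weighting can be dropped.

\begin{proposition}\label{prop:orth}
Let the classes be balanced, and let $X=[x_1,\dots,x_N]$ satisfy $\norm{X^TX-I}_{\rm op}\le1/(60\sqrt N)$. Then one can take $L_0=2$ and $\gamma=N^{-1/2}$, and every minimizer in Lemma~\ref{lem:fit} has $\alpha_i\ge1/(400N)$ for all $i$. Hence the variability with uniform weights is at most $400E_l$.
\end{proposition}

\section{Conclusion}

For two classes, the structure predicted by the deep unconstrained features model is also that of the last layers of optimal end-to-end ReLU networks, on any separable data. The data determine how many layers are needed and which samples collapse, but they do not affect the limiting geometry of the head.

Three questions remain open. \emph{(i)} We do not treat the square loss used in \cite{SML}, because our comparisons increase margins and the square loss can penalize this. \emph{(ii)} The number of collapsed layers that can be guaranteed lies between $L^c$, for most depths, and $o(L)$. We did not optimize $c$. \emph{(iii)} The results concern global minimizers of bias-free networks, and say nothing about biases or about the convergence of gradient descent.

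\appendix

\section{Proofs}\label{app:proofs}

\subsection{Area and margin}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $e=x/\norm x$ and write $x'=ce+he'$, where $e'$ is a unit vector orthogonal to $e$, $c\ge0$ and $h>0$. Put $v=We$ and $v'=We'$. The ReLU is non-decreasing, $1$-Lipschitz and positively homogeneous. Hence $\sigma(cv+hv')=c\sigma(v)+hDv'$ for a diagonal matrix $D$ with entries in $[0,1]$. Take $\widetilde W=\sigma(v)e^T+Dv'e'^T$. The inequality follows from
\[
\norm{\sigma(v)}^2+\norm{v-\sigma(v)}^2=\norm v^2,\qquad
\norm{Dv'}^2+\norm{v'-Dv'}^2\le\norm{v'}^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:norm}
Consider a normalized network and a layer $l\ge2$. Suppose that $F$ is positively homogeneous and $K$-Lipschitz, with $y_iF(z_l(x_i))\ge\beta>0$ for all $i$. Then $\norm{z_l(x)}\le2K/\beta$ whenever $\norm x\le1$.
\end{lemma}

\begin{proof}
Let $z=z_l(x)\neq0$ and choose $i$ with $y_iF(z)\le0$. The projection of $z_l(x_i)$ on the line through $z$ is $cz$ with $c\ge0$. By the monotonicity of area, $\area(z,z_l(x_i))\le2$, so $\norm{z_l(x_i)-cz}\le2/\norm z$. Thus $\beta\le y_iF(z_l(x_i))-y_iF(cz)\le2K/\norm z$.
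\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planar}]
For a point $(p,q)$ with label $1$, call $p$ its \emph{own} coordinate and $q$ its \emph{cross} coordinate. For label $-1$, exchange the roles. Put $s=\eps/(21M^2)$.

\emph{Rescaling.} Let $\tau$ be the smallest own coordinate of a negative point. By the determinant condition, $\tau p\ge1$ for every positive point $(p,q)$. In particular, $1/M\le\tau\le M$. Apply $\operatorname{diag}(\tau,1/\tau)$, split into $t=\lceil1/s\rceil$ equal layers. These contribute
\[
\cosh(2\log\tau/t)^{t/2}\le e^{(\log\tau)^2/t}\le e^{sM^2}
\]
to the size. Determinants are unchanged, all own coordinates are now at least $1$, and all coordinates are at most $M^2$.

\emph{Shears.} We continue with the layers
\[
S_+(p,q)=(p,\sigma(q-sp)),\qquad S_-(p,q)=(\sigma(p-sq),q).
\]
Neither increases any coordinate. Call a point \emph{far} if its cross coordinate exceeds $3s$. Call $S_\pm$ \emph{useful} if some point with label $\pm1$ has a non-zero cross coordinate. Call it \emph{safe} if applying it leaves the own coordinate of every far point with label $\mp1$ at least $1$. As long as some shear is useful, we apply one that is both useful and safe.

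Such a shear exists. If only one shear is useful, the other class has no far points, so that shear is safe. It remains to exclude that both shears are unsafe. In that case there are a far positive point $(p,q)$ and a far negative point $(p',q')$ with $p<1+sq$ and $q'<1+sp'$. Both have been far at all earlier times, so their coordinates have stayed positive. Thus every earlier shear has acted on them linearly, with determinant one. Since $q,p'>3s$ and $s^2\le1/3$,
\[
1\le pq'-qp'<1+s(q+p')-(1-s^2)qp'<1,
\]
which is a contradiction.

\emph{Termination.} Let $T=\lceil2M^2/s\rceil\le3M^2/s$. The own coordinate of a point is changed by only one of the two shears. It is at least $1$ until the point stops being far, and afterwards it drops by at most $3s^2$ per use of that shear. While each shear has been used at most $T$ times, all own coordinates are therefore at least $1-9sM^2\ge1/2$. Each use of $S_\pm$ then lowers every cross coordinate of the class $\pm1$ by at least $s/2$, or makes it zero. So a shear that has been used $T$ times is no longer useful. The procedure stops after at most $2T$ steps, with all cross coordinates equal to zero.

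Finish with the readout $(1,-1)/(1-9sM^2)$. All margins are at least $1$, and the size is at most
\[
e^{sM^2}(1+s^2/2)^{T}(1-9sM^2)^{-1}\le e^{21sM^2}=e^\eps.
\]
The depth is at most $t+2T+1\le9M^2/s\le200M^4/\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

Fix a network as in the theorem. A \emph{test map} is a map $G(x)=\sigma(A_r\sigma(\cdots\sigma(A_1x)))$ of width at most $d$, where $r\le L$ and $A_r$ has two rows. Its size is $\rho(G)=\prod_l(\norm{A_l}_F/\sqrt2)$. We use saturation only through the following lemma.

\begin{lemma}\label{lem:test}
Let $G$ be a test map with $\norm{G(x_i)}\le\gamma/(2\eps)$ for all $i$, and let $\beta\ge1/4$. If $\det(G(x_i),G(x_j))\ge\beta m_im_j$ for all opposite pairs, then $\rho(G)^2\ge e^{-4\eps}\beta$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:planar} to $v_i=G(x_i)/(\sqrt\beta\,m_i)$ with $M=1/\eps$. By homogeneity, $F\circ G/\sqrt\beta$ has margins at least $m_i$. Its depth is at most $L+J$ and its size is at most $e^\eps\rho(G)/\sqrt\beta$. By saturation, this is at least $e^{-\eps}$.
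\end{proof}

All test maps below have $G(x_i)=O(1)$. They satisfy the norm condition because $\eps$ is small.

\begin{proof}[Proof of Lemma~\ref{lem:forward}]
Let $(i,j)$ attain $a_l$ and put $Z_r=[z_r(x_i)/m_i,\ z_r(x_j)/m_j]$. For $l\le r\le L+1$, the columns of $Z_r$ span an area in $[1,1+a_l]$. By \eqref{eq:chain}, $q(x_i)/m_i+p(x_j)/m_j\le a_l$, so $Z_{L+1}=I_2+O(a_l)$.

Lemma~\ref{lem:two} gives matrices $\widetilde W_r$ with $Z_{r+1}=\widetilde W_rZ_r$ and $1-a_l\le s_1s_2\le1$. By \eqref{eq:stable}, $W_r=\widetilde W_r+O(\xi)$, and both singular values equal $1+O(\xi)$. At most $k+11$ layers are involved, so going back from $Z_{L+1}$ gives $Z_r^TZ_r=I_2+O(\xi)$. Since $\widetilde W_r=Z_{r+1}(Z_r^TZ_r)^{-1}Z_r^T$, we get $W_r=Z_{r+1}Z_r^T+O(\xi)$.

It follows that $\norm{W_r}_{\rm op}\le1+O(\xi)$, so the map from $z_r$ to $f$ is $2$-Lipschitz. Lemma~\ref{lem:norm} gives $\norm{z_r(x)}\le4/\gamma$. The vector $Z_{r+1}Z_r^Tz_r(x)$ is non-negative and hence fixed by $\sigma$. Therefore
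\[
z_{r+1}(x)=Z_{r+1}Z_r^Tz_r(x)+O(\xi),\qquad Z_{r+1}^Tz_{r+1}(x)=Z_r^Tz_r(x)+O(\xi).
\]
Summing the second relation up to $r=L$ gives $Z_r^Tz_r(x)=g(x)+O(\xi)$. The first then gives the formula for $z_{r+1}(x)$. The readout is $Z_r(1,-1)^T$, rescaled to norm $\sqrt2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:backward}]
Let $v$ be the readout, let $V_l$ have rows $\sigma(v)^T$ and $\sigma(-v)^T$, and put $h_i=V_lz_l(x_i)$. For $l-10\le r<l$, define
\[
W_r^\pm=\sigma(\pm W_r),\qquad V_r=V_{r+1}W_r^+.
\]
The matrices $V_r$ are non-negative and have $\norm{V_r}_F^2\le2^{11}$. The map from $z_r$ to $\ip v{z_l}$ is $2^{11/2}$-Lipschitz, so Lemma~\ref{lem:norm} gives $z_r(x_i)=O(1)$ for $l-10\le r\le l$. Write
\[
V_rV_r^T=\mu_rI_2+\Gamma_r,\qquad\tr\Gamma_r=0,\qquad\tau_r=\norm{\Gamma_r}_{\rm op}.
\]
Then $\Gamma_r^2=\tau_r^2I_2$, and the off-diagonal entry of $\Gamma_r$ is non-negative.

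\emph{Upward perturbations.} Suppose that all entries of $h_i'-h_i$ lie in $[0,t]$, for every $i$, where $t\le\gamma/2$. Then, for all opposite pairs,
\begin{equation}\label{eq:up}
\det(h_i',h_j')\ge\big(1-O(\delta+t^2)\big)m_im_j.
\end{equation}
Indeed, write $h_i=(q+n_i,q)$ and $h_j=(p,p+n_j)$, where $p,q\ge0$, $n_i\ge(1-\delta)m_i\ge t$ and $n_j\ge(1-\delta)m_j\ge t$. The determinant is at least $(q+n_i)(p+n_j)-(q+t)(p+t)\ge n_in_j-t^2$.

We prove by downward induction on $r=l,\dots,l-10$ that
\begin{align}
&0\le V_rz_r(x_i)-h_i\le O(\sqrt\delta)\quad\text{entry-wise, for all }i,\label{eq:indA}\\
&\mu_r=1+O(\delta),\qquad\tau_r=O(\sqrt\delta).\label{eq:indB}
\end{align}
There are only ten steps, so the exponents hidden in $O(\cdot)$ remain absolute. Below, $\kappa>0$ is a small parameter with $1/\kappa=O(1)$. It is chosen to absorb the terms that are quadratic in $\kappa$, whose coefficients do not depend on it.

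\emph{A test for the shape of $V_r$.} Assume \eqref{eq:indA} at $r$. Put $B=I_2-\kappa\Gamma_r$ and $G=\sigma(BV_rz_r)$. We have $\det B=1-\kappa^2\tau_r^2$, and $B^{-1}=(I_2+\kappa\Gamma_r)/\det B$ is non-negative. For $h\ge0$,
\[
B^{-1}\sigma(Bh)=h+B^{-1}\sigma(-Bh),\qquad\norm{\sigma(-Bh)}\le\kappa\tau_r\norm h.
\]
So \eqref{eq:up} applies to $h_i'=B^{-1}G(x_i)$, with $t=O(\sqrt\delta+\kappa\tau_r)$. Lemma~\ref{lem:test} gives
\[
\mu_r(1+\kappa^2\tau_r^2)-2\kappa\tau_r^2=\tfrac12\norm{BV_r}_F^2=\rho(G)^2\ge1-O(\delta+\kappa^2\tau_r^2).
\]
After absorbing the quadratic terms, this becomes
\begin{equation}\label{eq:shape}
\kappa\tau_r^2\le\mu_r-1+O(\delta).
\end{equation}
At $r=l$, \eqref{eq:indA} is trivial and $\mu_l=1$, so \eqref{eq:shape} proves \eqref{eq:indB}.

\emph{A test for negative weights.} Assume \eqref{eq:indA} and \eqref{eq:indB} at $r+1$. Put $\nu=\norm{W_r^-}_F$ and
\[
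G=V_{r+1}\sigma\big((W_r+\kappa W_r^-)z_r\big).
\]
Since $V_{r+1}$, $W_r^-$ and $z_r$ are non-negative, $G(x_i)-V_{r+1}z_{r+1}(x_i)$ is non-negative and $O(\kappa\nu)$. Also, $\norm{W_r+\kappa W_r^-}_F^2\le2-\kappa\nu^2$. By \eqref{eq:up} and Lemma~\ref{lem:test},
\[
\mu_{r+1}(1-\kappa\nu^2/2)\ge1-O(\delta+\kappa^2\nu^2).
\]
Hence $\nu=O(\sqrt\delta)$. Now \eqref{eq:indA} at $r$ follows from
\begin{equation}\label{eq:pos}
0\le W_r^+z_r-z_{r+1}\le W_r^-z_r.
\end{equation}

\emph{Closing the induction.} Let $\Pi$ be the orthogonal projection on the row space of $V_{r+1}$. Then
\begin{equation}\label{eq:proj}
2\ge\norm{\Pi W_r^+}_F^2=\tr\big((V_{r+1}V_{r+1}^T)^{-1}V_rV_r^T\big)
=\frac{2\mu_r\mu_{r+1}-\tr(\Gamma_r\Gamma_{r+1})}{\mu_{r+1}^2-\tau_{r+1}^2}.
\end{equation}
Since $|\tr(\Gamma_r\Gamma_{r+1})|\le2\tau_r\tau_{r+1}$, this yields
\[
\mu_r\le\mu_{r+1}+\tau_r\tau_{r+1}/\mu_{r+1}\le1+O(\delta+\sqrt\delta\,\tau_r).
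\]
Together with \eqref{eq:shape}, we get $\tau_r^2=O(\delta+\sqrt\delta\,\tau_r)$, and so $\tau_r=O(\sqrt\delta)$. The same two inequalities then give $\mu_r=1+O(\delta)$. This proves \eqref{eq:indB} at $r$.

\emph{The excess area.} Take $r=l-10$. By \eqref{eq:indB}, the right-hand side of \eqref{eq:proj} is $2+O(\delta)$. As $\norm{W_r^+}_F^2\le2$, it follows that $(I-\Pi)W_r^+=O(\sqrt\delta)$. By \eqref{eq:pos}, each $z_{l-9}(x_i)$ is within $O(\sqrt\delta)$ of the row space of $V_{l-9}$. On that space, $V_{l-9}$ is an isometry up to $O(\sqrt\delta)$. Using \eqref{eq:indA}, we obtain for all opposite pairs
\[
\area(z_{l-9}(x_i),z_{l-9}(x_j))=\det(h_i,h_j)+O(\sqrt\delta).
\]
The test map $V_lz_l$ has size one. By Lemma~\ref{lem:test}, some opposite pair has $\det(h_i,h_j)\le e^{4\eps}m_im_j$. Thus $a_{l-9}=O(\sqrt\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Put $\xi=\sqrt{a_l}$, $W=W_{l+1}$ and $v_i=z_{l+1}(x_i)$. Let $P$ be the projection on the span of the top two right singular vectors of $W$. By Lemma~\ref{lem:forward}, $W$ is within $O(\xi)$ of a matrix of rank two, and $W^TW=Z_{l+1}Z_{l+1}^T+O(\xi)$ with $Z_{l+1}^TZ_{l+1}=I_2+O(\xi)$. Since $v_i=Z_{l+1}g(x_i)+O(\xi)$, we get
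\[
W(I-P)=O(\xi),\qquad W^TW=P+O(\xi),\qquad(I-P)v_i=O(\xi).
\]
The proof of that lemma also gives $\gamma/2\le\norm{v_i}\le4/\gamma$.

\emph{Projecting loses almost no more area than the layer does.} Fix an opposite pair. Let $e=v_i/\norm{v_i}$ and $e'$ be an orthonormal basis of the span of $v_i,v_j$. As $\area(v_i,v_j)\ge\gamma^2$, both $e$ and $e'$ are combinations of $v_i,v_j$ with coefficients $O(1)$. Hence $(I-P)e$ and $(I-P)e'$ are $O(\xi)$, and the unit vectors $\hat e,\hat e'$ along $Pe,Pe'$ have inner product $O(\xi^2)$. So $\hat e\hat e^T+\hat e'\hat e'^T=P+R$, where $R=PRP$ is traceless and $O(\xi^2)$. It follows that
\[
\norm{W\hat e}^2+\norm{W\hat e'}^2=\tr(W^TWP)+\tr\big((W^TW-P)R\big)\le2+O(\xi^3).
\]
The ranges of $WP$ and $W(I-P)$ are orthogonal, so $\norm{We}^2=\norm{Pe}^2\norm{W\hat e}^2+O(\xi^4)$, and likewise for $e'$. Moreover, $\area(Pe,Pe')=\norm{Pe}\norm{Pe'}(1-O(\xi^4))$. By the AM--GM inequality,
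\[
\norm{We}\norm{We'}\le(1+O(\xi^3))\area(Pe,Pe').
\]
The matrix in the proof of Lemma~\ref{lem:two} satisfies $\norm{\widetilde We}\le\norm{We}$ and $\norm{\widetilde We'}\le\norm{We'}$. Consequently,
\begin{equation}\label{eq:projarea}
(1+a_{l+2})m_im_j\le\area(\sigma(Wv_i),\sigma(Wv_j))\le(1+O(\xi^3))\area(Pv_i,Pv_j).
\end{equation}

\emph{The projected data almost fit in a quadrant.} For any two samples, $\ip{v_i}{v_j}\ge0$ implies $\ip{Pv_i}{Pv_j}\ge-O(\xi^2)$. So all angles between the $Pv_i$ are at most $\pi/2+2\psi$, where $0\le\psi=O(\xi^2)$. Planar vectors whose pairwise angles are below $2\pi/3$ lie in a sector whose opening is the largest of these angles. We can therefore choose orthonormal coordinates $Q\in\R^{2\times d}$ on the range of $P$ such that every $Qv_i$ has argument in $[-\psi,\pi/2+\psi]$.

The readout at layer $l+1$ from Lemma~\ref{lem:forward} still separates the points $Pv_i$. Hence the two classes lie on opposite sides of a ray in this sector, and $\det(Qv_i,Qv_j)$ has the same sign for all opposite pairs. After exchanging the coordinates if needed, this sign is positive.

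Let $s=\tan\psi$ and $B=\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$. Then $B$ maps the sector into the non-negative quadrant. The test map $G=\sigma(BQz_{l+1})$ has $\rho(G)^2=1+s^2$ and
\[
\det(G(x_i),G(x_j))=(1-s^2)\area(Pv_i,Pv_j).
\]
Since $s^2=O(\xi^4)$, Lemma~\ref{lem:test} and \eqref{eq:projarea} give $1+a_{l+2}\le e^{4\eps}(1+O(\xi^3))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Layer $L$ has an $\eps^{1/4}$-readout, namely $w$. Suppose that a layer $l\ge L-k$ has one. Lemma~\ref{lem:backward} gives $a_{l-9}=O(\eps^{1/8})$, and four applications of Lemma~\ref{lem:contract} give $a_{l-1}=O(\eps^{81/128})$. By Lemma~\ref{lem:forward}, layer $l-1$ has an $O(\eps^{81/256})$-readout. As $81/256>1/4$ and $\eps$ is small, this is again an $\eps^{1/4}$-readout. The constants therefore do not accumulate, and induction gives $a_{L-k-1}=O(\eps^{81/128})$.

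Apply Lemma~\ref{lem:forward} at layer $L-k-1$, and recall that $w=W_L^T(1,-1)^T$. The three inequalities of Definition~\ref{def:head} hold with $Z_l$ in place of $U_l$ and with error $O(\eps^{81/256})$. Replace the columns $v,v'$ of each $Z_l$ by $\sigma(v-v')$ and $\sigma(v'-v)$, which have disjoint supports. This moves them by $\norm{\min(v,v')}\le\ip v{v'}^{1/2}$. After normalizing the columns, all errors are $O(\eps^{81/512})$, which is at most $\eps^{1/8}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $L\ge L_0$ and $u\ge2$, let $\rho_L(u)$ be the infimum of the sizes of depth-$L$ networks with $\sum_i\ell(y_if(x_i))\le e^{-u}$. By padding, it is non-increasing in $L$. We use the elementary bounds
\begin{equation}\label{eq:ell}
s\le-\log\ell(s)\le s+\tfrac12,\qquad s-\tfrac12\le s|\ell'(s)|/\ell(s)\le s\qquad(s\ge0).
\end{equation}
A network with total loss at most $e^{-u}$ has positive margins, and then margins at least $u-1$ by \eqref{eq:ell}. Using \eqref{eq:chain} for the lower bound, and a rescaled separating network for the upper bound, we get
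\begin{equation}\label{eq:range}
(u-1)/\sqrt2\le\rho_L(u)\le(u+\log N)/\gamma.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
A network of size $\rho$ with equal layer norms pays the penalty $\lambda L\rho^{2/L}$, and
\[
L+2\log\rho\le L\rho^{2/L}\le L+2(\rho-1).
\]
Pad the separating network to depth $L$ and rescale it to size $\rho_0=\log(1/\lambda)/\gamma$. Its mean loss is at most $\lambda$, so the minimum of \eqref{eq:obj} is at most $\lambda L+2\lambda\rho_0$. Since $\lambda\le(\gamma/N)^C$ and $N\ge2$, for large $C$ we have
\[
N\lambda(2\rho_0+3)\le\sqrt\lambda\le\tfrac14,\qquad\tfrac12\log(1/\lambda)\ge3+\log N.
\]
The total loss of a minimizer is therefore at most $n/4+1/4\le n/2$. Each class contains a sample with loss at most $1/2$, and hence with $\rho m_i\ge0.4$. So the minimizer is non-zero, and \eqref{eq:chain} gives $\rho\ge1/4$. Its penalty is then at least $\lambda L-3\lambda$, and its total loss is at most $N\lambda(2\rho_0+3)\le\sqrt\lambda$.

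Write this total loss as $e^{-u}$, so that $u\ge\frac12\log(1/\lambda)\ge3+\log N$. Then $\rho m_i\ge u-1\ge\frac13\log(1/\lambda)\ge2$. Optimality forces $\rho=\rho_L(u)$, and \eqref{eq:range} gives
\begin{equation}\label{eq:margin}
m_i\ge\gamma\,\frac{u-1}{u+\log N}\ge\frac\gamma2.
\end{equation}
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saturated}]
Put $H_L(u)=\log(\rho_L(u)/u)$. By \eqref{eq:range}, $H_L$ takes values in $[-\log3,\log(b/\gamma)]$. We claim that it is $2b$-Lipschitz as a function of $1/u\in(0,1/2]$.

Fix a normalized network with positive margins $m_i$, and let $\phi(c)=-\log\sum_i\ell(cm_i)$. With the probability weights $\omega_i\propto\ell(cm_i)$,
\[
\phi(c)=-\sum_i\omega_i\log\ell(cm_i)+\sum_i\omega_i\log\omega_i,\qquad
c\phi'(c)=\sum_i\omega_i\frac{cm_i|\ell'(cm_i)|}{\ell(cm_i)}.
\]
By \eqref{eq:ell}, $-1\le c\phi'-\phi\le\log N$. For $u\ge2$, the inverse function $c(u)$ thus satisfies
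\[
\Big|\frac{d}{du}\log\frac{c(u)}u\Big|=\frac{|u-c\phi'|}{u\cdot c\phi'}\le\frac{2b}{u^2}.
\]
The function $H_L$ is the infimum of $\log(c(u)/u)$ over all such networks, which proves the claim.

Suppose that a minimizer with total loss $e^{-u}$ is not $\eps$-saturated. Multiplying the output of the competing network by $\rho=\rho_L(u)$ shows that $H_L(u)-H_{L+J}(u)>\eps$. Choose a grid of $\lceil4b/\eps\rceil$ values of $1/u$ that comes within $\eps/(8b)$ of every point of $(0,1/2]$. Then $H_L-H_{L+J}>\eps/2$ at some grid point. At a fixed grid point, these differences are non-negative, and their sum over $L\ge L_0$ is at most $J\log(3b/\gamma)$ by telescoping. Each grid point thus accounts for at most $(2J/\eps)\log(3b/\gamma)$ depths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps=(\gamma\eta/2k)^{C'}$ for a large absolute constant $C'$. Discard the depths below $k+12$, those not covered by Lemma~\ref{lem:fit}, and those counted in Lemma~\ref{lem:saturated}. Their number is at most $L_0+(kN/(\gamma\eta))^C$. At every other depth, Theorem~\ref{thm:rigid} applies with $\gamma/2$ in place of $\gamma$. It gives a $\xi$-collapsed head of depth $k$, with $\xi=\eps^{1/8}\le\eta$. It remains to prove \eqref{eq:dnc1}.

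By Lemma~\ref{lem:norm} at layer $L$, all $g(x_i)$ and $m_i$ are $O(1)$. Put $\bar m=\sum_i\alpha_im_i$. Perturb one layer $W$ of the normalized network to $W+t\dot W$, with $t\ge0$, and rescale the result to size $\rho$ with equal layer norms. The penalty is that of the minimizer, so the loss cannot be smaller. Writing $\dot m_i$ for the right derivative of the margin before rescaling, we obtain
\begin{equation}\label{eq:first}
\sum_i\alpha_i\dot m_i\le\frac{\bar m}2\ip W{\dot W}.
\end{equation}

\emph{Directions.} Let $c_i=\min\{p(x_i),q(x_i)\}$. Apply \eqref{eq:first} to $W_{L-1}$ with
\[
\dot W=-u_L^+(u_{L-1}^-)^T-u_L^-(u_{L-1}^+)^T.
\]
This matrix is orthogonal to $U_LU_{L-1}^T$, so the right-hand side of \eqref{eq:first} is $O(\xi)$. Consider a positive sample, and write $g(x_i)=(p,q)$, so that $c_i=q$. Let $D$ be the coordinate projection on the support of $z_L(x_i)$. Since $\dot Wz_{L-1}(x_i)\le0$, inactive neurons stay inactive. Hence
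\[
\dot m_i=\ip w{D\dot Wz_{L-1}(x_i)}=p\norm{Du_L^-}^2-q\norm{Du_L^+}^2+O(\xi).
\]
From $(I-D)z_L(x_i)=0$ and the disjointness of the supports of $u_L^\pm$, we get $q\norm{(I-D)u_L^-}\le\xi$. If $q\ge\sqrt\xi$, then $\norm{Du_L^-}^2\ge1-\xi$, and so $\dot m_i\ge m_i-O(\xi)$. Otherwise, $\dot m_i\ge-O(\sqrt\xi)$. Negative samples are symmetric. By \eqref{eq:first}, the samples with $c_i\ge\sqrt\xi$ have total weight $O(\sqrt\xi)$. Therefore $\sum_i\alpha_ic_i=O(\sqrt\xi)$.

\emph{Lengths.} For $s\ge0$ we have $e^{-s}/2\le|\ell'(s)|\le e^{-s}$. Thus $\alpha_i\le2e^{-\rho(m_i-m)}$, and by Lemma~\ref{lem:fit},
\[
\sum_i\alpha_i\Big(\frac{m_i}m-1\Big)\le\frac1{\rho m}\sum_i\alpha_i\log\frac2{\alpha_i}\le\frac{3\log(2N)}{\log(1/\lambda)}.
\]
Since $U_lg(x_i)=m_iu_l^{y_i}+c_i(u_l^++u_l^-)$, the two estimates give
\[
E_l\le O(\sqrt\xi)+\frac{3\log(2N)}{\log(1/\lambda)}.
\]

\emph{Class weights.} Applying \eqref{eq:first} to $w$, in all directions, gives $\sum_i\alpha_iy_iz_L(x_i)=\bar mw/2$. Taking the inner product with $(u_L^++u_L^-)/m$ yields $|\sum_i\alpha_iy_i|\le\sqrt2E_L+O(\xi)$. So the weight of the positive class is within $E_L+O(\xi)$ of $1/2$. For large $C'$, the terms $O(\sqrt\xi)$ sum to at most $\eta$, and \eqref{eq:dnc1} follows.
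\end{proof}

\section{Proofs of the sharpness results}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) For a $2\times2$ Gram matrix $K$, put
\[
A(K)=\sqrt{K_{11}K_{22}}+K_{12},\qquad B(K)=\sqrt{K_{11}K_{22}}-K_{12}.
\]
Suppose that a linear map $T$ sends a pair with invertible Gram matrix $K$ to a pair with Gram matrix $K'$. By the AM--GM inequality,
\[
\norm T_F^2\ge\tr(K'K^{-1})=\frac{K'_{11}K_{22}+K'_{22}K_{11}-2K'_{12}K_{12}}{A(K)B(K)}\ge\frac{A(K')}{A(K)}+\frac{B(K')}{B(K)}.
\]
Consider a normalized network with positive margins, and let $A_l,B_l$ be these quantities at layer $l$. Then $B_l/A_l=\tan^2(\varphi_l/2)\le1$. Taking $T=\widetilde W_l$ from Lemma~\ref{lem:two}, and then $T=w^T$, gives
\[
\frac{A_{l+1}}{A_l}+\frac{B_{l+1}}{B_l}\le2\quad(l<L),\qquad m_1m_2\le B_L.
\]
Let $\bar A$ and $\bar B$ be the geometric means of the two sequences of ratios, and put $t=(A_1/B_1)^{1/(L-1)}$. Then $\bar A+\bar B\le2$, and $B_L\le A_L$ gives $\bar B\le t\bar A$. Hence
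\[
m_1m_2\le B_1\Big(\frac{2t}{1+t}\Big)^{L-1}.
\]
Equality forces $A_{l+1}/A_l=2/(1+t)$ and $B_{l+1}/B_l=2t/(1+t)$ for all $l<L$, which is the claimed formula for the angles.

The bound is attained with $m_1=m_2$. To see this, choose planar coordinates in which the inputs are symmetric about $(1,1)$. Let each layer scale $(1,1)$ by $\sqrt{2/(1+t)}$ and $(1,-1)$ by $\sqrt{2t/(1+t)}$. The features stay in the quadrant and end on its axes, where we use the readout $(1,-1)$.

Finally, $\ell(e^s)$ is convex on $\{e^s\ge2\}$. By Lemma~\ref{lem:fit}, a minimizer therefore has total loss at least $2\ell(\rho\sqrt{m_1m_2})$. Comparison with the network just built, at the same size, shows that it must attain the bound on $m_1m_2$.

(ii) Identity layers with the readout $(1,-1)$ show that we can take $\gamma=1/4$. As $\lambda\to0$, we have $u\to\infty$ in \eqref{eq:margin}. So every limit point of the normalized minimizers has $m_1m_2\ge1/16=\area(x_1,x_2)$. The inputs are orthogonal, so Lemma~\ref{lem:two} applies to the first layer as well, and no layer loses area on this pair. By \eqref{eq:stable}, each $W_l$ equals $\widetilde W_l$ and maps $z_l(x_1),z_l(x_2)$ isometrically to non-negative vectors. By induction, $z_l(x_3)=3z_l(x_1)+z_l(x_2)$, where $z_l(x_1)$ and $z_l(x_2)$ are orthogonal and of equal norm. The set of normalized networks is compact, so the claim follows.
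\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orth}]
Let $x_i^*$ be the columns of $X(X^TX)^{-1}$. Then $\ip{x_i^*}{x_j}$ is $1$ for $i=j$ and $0$ otherwise, and $\norm{x_i^*-x_i}\le1/(30\sqrt N)$. The sum of the $x_i^*$ over one class has squared norm at most $N$. Take the two normalized sums as the rows of $W_1$, and $w=(1,-1)$. This network has margins at least $N^{-1/2}$.

Now consider a minimizer. By Lemma~\ref{lem:fit}, all $m_i$ and $\bar m$ are at least $1/(2\sqrt N)$. Since $\norm{W_1X}_F^2\le3$, each class contains a sample $j$ with $\norm{W_1x_j}^2\le6/N$. By \eqref{eq:chain}, every $i$ satisfies
\[
\norm{W_1x_i}\ge\frac{m_i}5\ge\frac1{10\sqrt N}.
\]
The perturbation $W_1+tW_1x_i(x_i^*)^T$ multiplies $m_i$ by $1+t$ and fixes the other margins. Applying \eqref{eq:first} with both signs gives
\[
\alpha_im_i=\frac{\bar m}2\ip{W_1x_i}{W_1x_i^*}
\ge\frac{\bar m}2\norm{W_1x_i}\Big(\norm{W_1x_i}-\frac{\sqrt2}{30\sqrt N}\Big)
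\ge\frac1{4\sqrt N}\cdot\frac{m_i}5\cdot\frac1{20\sqrt N}.
\]
Hence $\alpha_i\ge1/(400N)$.
\end{proof}

\end{document}
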